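# Anticonvex Duality as a Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penot's duality for anticonvex programs equates the primal and dual optimal values. We show that it preserves much more. Let an objective $f$ and a constraint function $g$ on $\mathbb R^n$ be continuous, quasiconvex, quasi-coercive and strictly increasing along rays from the origin. Away from the origin and the stationary points, a single homeomorphism transforms $f$ and $g$ into the negatives of their conjugates. It extends to the stationary points, sending them to their multipliers, if and only if the relation between stationary points and multipliers is one-to-one. The objectives which admit a homeomorphism of the punctured spaces for every $g$ are exactly those with smooth, strictly convex sublevel sets. In normed spaces, for a quasiconvex objective and a closed convex excluded set containing the origin, the primal and dual strict level sets of a reverse convex program are homotopy equivalent.

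**Key words:** Anticonvex program, Conjugacy, Homeomorphism, Homotopy equivalence, Moreau envelope, Polar set, Radiant function, Reverse convex program

## 1. Introduction

This paper is concerned with the programs

$$(\mathcal M)\quad \text{maximize } f(x):\ x\in F,\qquad\qquad (\mathcal R)\quad \text{minimize } f(x):\ x\in X\setminus C,$$

which Penot [9] calls anticonvex when $f$, $F$ and $C$ are convex. Building on the conjugacies of Atteia and Elqortobi [1] and Thach [13, 14], he associates with them the dual programs

$$(\mathcal M^\wedge)\quad \text{minimize } f^\wedge(y):\ y\in Y\setminus F^\wedge,\qquad\qquad (\mathcal R^\wedge)\quad \text{maximize } f^\wedge(y):\ y\in C^\wedge,$$

and the variants $(\mathcal M^o)$, $(\mathcal R^o)$ in which $f^o$, $F^o$, $C^o$ are used instead (see Section 2). His main results, Propositions 3.1 and 4.1 of [9], give conditions under which there is no duality gap. Related formulas and characterizations of global solutions can be found in [7, 10] and in Singer's monograph [11].

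An equality of values says nothing about local solutions and the barriers between them, which are what makes these programs hard. For homogeneous data more is known. Tudisco and Zhang [15] showed that norm duality preserves the variational eigenvalues of a pair of even homogeneous convex functions. The closest work to ours is that of Zhang [16, Theorem 4], who compares the ratio of two positively homogeneous convex functions on a reflexive space with the inverse ratio of their polar functions. Under continuity and definiteness assumptions, and when the two denominators are of class $C^1$, he proves that the sublevel sets are homotopy equivalent, level by level, and that the Morse critical points correspond.

Our main result (Theorem 5.1) replaces these correspondences by one homeomorphism, and does not require homogeneity. Let $f$ and $g$ be functions on $\mathbb R^n$ which are continuous, quasiconvex, quasi-coercive and strictly increasing along rays from $0$; for instance, $g$ may be the gauge of $C$ or of $F$. We construct a homeomorphism $\Phi$ such that

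$$f^\wedge(\Phi(x))=-f(x),\qquad g^\wedge(\Phi(x))=-g(x). \tag{1.1}$$

With no further assumption, $\Phi$ is defined off the origin and the stationary points. It extends to the stationary points, sending them to their multipliers, exactly when the relation between the two is one-to-one. In that case each dual program is its primal program written in other coordinates, and the same coordinates serve for $(\mathcal M)$, for $(\mathcal R)$ and for all levels of the constraint. Zhang's smoothness assumption implies our condition in $\mathbb R^n$. The condition also holds for a positive definite quadratic objective with any such $g$, and for the gauges of two polytopes in general position.

In infinite dimensions we obtain a homeomorphism only for gauges on a Hilbert space, under a regularity assumption on one of them (Proposition 5.4). In the general setting of [9] we prove a homotopy equivalence of strict level sets (Theorem 3.2), for which neither smoothness, homogeneity nor reflexivity is needed.

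Section 2 describes the conjugacies and the functions we use. Section 3 treats level sets in normed spaces. Section 4 contains the main construction, which is applied to both programs in Section 5. Section 6 gives examples, two of which show that the results cannot be pushed further in certain directions.

## 2. Conjugacy for strictly radiant functions

As in [9], $X$ and $Y$ are normed spaces in duality, each being a subspace of the dual of the other. Closedness of convex sets refers to the weak topology of the pairing; the other topological notions refer to the norms. We set $X_0:=X\setminus\{0\}$ and $Y_0:=Y\setminus\{0\}$. For $G\subset X$ and $f:X\to\overline{\mathbb R}$, let

$$G^o:=\{y:\ \langle x,y\rangle\le 1\ \ \forall x\in G\},\qquad G^\wedge:=\{y:\ \langle x,y\rangle<1\ \ \forall x\in G\},$$

$$f^o(y):=-\inf\{f(x):\langle x,y\rangle>1\},\qquad f^\wedge(y):=-\inf\{f(x):\langle x,y\rangle\ge1\}.$$

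The same notation is used on $Y$. We need the following facts from [9, Section 2]. For every real $r$,

$$[f^o\le -r]=[f<r]^o. \tag{2.1}$$

If $0\in C$, then $C=C^{oo}$ when $C$ is closed and convex, and $C=C^{\wedge\wedge}$ when $C$ is evenly convex (an intersection of open half-spaces). If $f$ is upper semicontinuous (u.s.c.), then $f^o=f^\wedge$. If $f:X\to\mathbb R\cup\{\infty\}$ has closed convex sublevel sets and $f(0)=\inf f$, then $f^{oo}=f$ on $X_0$.

In the rest of this section $X=Y=\mathbb R^n$. A *body* is a compact convex set with $0$ in its interior, and $h_K$ denotes the support function of $K$.

**DEFINITION 1.** A function $f:\mathbb R^n\to\mathbb R$ is *strictly radiant* if it is continuous, quasiconvex, quasi-coercive (that is, $[f\le r]$ is bounded for $r<\sup f$), and if $t\mapsto f(tx)$ is strictly increasing on $\mathbb R_+$ for every $x\ne0$.

Gauges of bodies are strictly radiant. So are finite convex functions whose only minimizer is $0$. For a strictly radiant $f$ and $r\in I_f:=(f(0),\sup f)$, the set $[f\le r]$ is a body with interior $[f<r]$. Let $p_r$ be its gauge and $h_r$ its support function.

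**LEMMA 2.1.** *The functions $(r,x)\mapsto p_r(x)$ and $(r,y)\mapsto h_r(y)$ are continuous. The functions $f$ and $-f^\wedge$ map $X_0$ and $Y_0$ continuously into $I_f$, and for $r\in I_f$*

$$f(x)=r\iff p_r(x)=1,\qquad\qquad f^\wedge(y)=-r\iff h_r(y)=1.$$

*Proof.* Each ray from $0$ is mapped by $f$ homeomorphically onto $[f(0),\sup f)$. Hence, for $x\neq0$ and $\lambda>0$, the numbers $p_r(x)-\lambda$ and $f(x/\lambda)-r$ have the same sign. This gives the first equivalence and the continuity of $p$. The continuity of $h$ follows from $h_r(y)=\max_{|x|=1}\langle x,y\rangle/p_r(x)$.

Let $y\ne0$. On the half-space $[\langle\cdot,y\rangle\ge1]$ the function $f$ attains a minimum $r\in I_f$. This half-space meets $[f\le r]$ but not its interior, so $h_r(y)=1$. Since $h_r(y)$ is strictly increasing in $r$, this equation has only one root, which depends continuously on $y$. □

For two strictly radiant functions $f,g$, we define the *multiplier relation*

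$$\Gamma:=\{(x,y):\ \langle x,y\rangle=1,\ \ f(x)+f^\wedge(y)=0,\ \ g(x)+g^\wedge(y)=0\}.$$

By Lemma 2.1, $(x,y)\in\Gamma$ means that the hyperplane $[\langle\cdot,y\rangle=1]$ supports both $[f\le f(x)]$ and $[g\le g(x)]$ at $x$. In the notation of [9], $y\in\partial^\wedge f(x)\cap\partial^\wedge g(x)$. The projections $S\subset X_0$ and $S'\subset Y_0$ of $\Gamma$ are the sets of primal and dual *stationary points*.

The sections $\Gamma(x)$ and $\Gamma^{-1}(y)$ are compact and convex. We call $\Gamma$ *one-to-one* if each section has at most one point. This holds whenever one of the two functions has smooth sublevel sets and one of them, possibly the same, has strictly convex sublevel sets. (Only the levels in $I_f$ or $I_g$ are meant.)

## 3. Duality for level sets

In this section $X$ and $Y$ are general. The first lemma is a convex counterpart of Dowker's theorem on relations [5], and its proof uses Browder's selection argument [3].

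**LEMMA 3.1.** *If $K\subset X$ and $L\subset Y$ are convex, then $P:=K\setminus L^o$ and $Q:=L\setminus K^o$ are homotopy equivalent. The equivalence commutes, up to homotopy, with the inclusions obtained by enlarging $K$ and $L$.*

*Proof.* The sets $\{x\in P:\langle x,y\rangle>1\}$, for $y\in L$, form an open cover of the metric space $P$. Let $(\rho_y)$ be a locally finite partition of unity subordinate to it, and set $\varphi(x):=\sum_y\rho_y(x)y$. Then $\varphi$ is continuous, $\varphi(x)\in L$ and $\langle x,\varphi(x)\rangle>1$. Thus $\varphi$ maps $P$ into $Q$. In the same way we get a continuous $\psi:Q\to P$ with $\langle\psi(y),y\rangle>1$.

Every point $u$ of the segment joining $x$ to $\psi(\varphi(x))$ lies in $K$ and satisfies $\langle u,\varphi(x)\rangle>1$, so it lies in $P$. Hence $\psi\circ\varphi$ is homotopic to the identity, and so is $\varphi\circ\psi$ by symmetry.

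Finally, let $\varphi':P'\to Q'$ correspond to convex sets $K'\supset K$ and $L'\supset L$. For $x\in P$, the segment joining $\varphi(x)$ to $\varphi'(x)$ lies in $L'\cap[\langle x,\cdot\rangle>1]\subset Q'$. □

**THEOREM 3.2.** *Let $f:X\to\overline{\mathbb R}$ and $r\in\mathbb R$, and let $\simeq$ denote homotopy equivalence.*

*(a) If $C$ is closed, convex and contains $0$, then*
$$\operatorname{co}[f<r]\setminus C\ \simeq\ \{y\in C^o:\ f^o(y)>-r\}.$$

*(b) If $C$ is evenly convex and contains $0$, and if $f$ is u.s.c., then*
$$\operatorname{co}[f<r]\setminus C\ \simeq\ \{y\in C^\wedge:\ f^\wedge(y)>-r\}.$$

*(c) For any $F\subset X$,*
$$\{x\in\operatorname{co}F:\ f^{oo}(x)>r\}\ \simeq\ \{y\in Y\setminus F^o:\ f^o(y)<-r\}.$$

*In each case the equivalences commute, up to homotopy, with the inclusions which occur when $r$ varies.*

*Proof.* For (a), apply Lemma 3.1 to $K:=\operatorname{co}[f<r]$ and $L:=C^o$, using (2.1) and $L^o=C$. For (c), take $K:=\operatorname{co}F$ and $L:=[f^o<-r]$. By (2.1), $L$ is convex and $L^o=[f^{oo}\le r]$.

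For (b), take $K:=\operatorname{co}[f<r]$, which is open, and $L:=C^\wedge$. Since $f^o=f^\wedge$, the right-hand side is $L\setminus K^o$. It remains to show that the inclusion of $P:=K\setminus L^o$ in $K\setminus C=K\setminus L^\wedge$ is a homotopy equivalence. Set

$$H_t(x):=\Big(1+t\,\frac{\min\{1,\operatorname{dist}(x,X\setminus K)\}}{1+\|x\|}\Big)x,\qquad 0\le t\le1 .$$

This homotopy starts at the identity and preserves both sets, and $H_1$ maps $K\setminus L^\wedge$ into $P$. □

In (a) the left-hand set is empty exactly when $\inf\mathcal R\ge r$, and the right-hand set exactly when $\sup\mathcal R^o\le-r$. So the equality $\inf\mathcal R=-\sup\mathcal R^o$ of [9, Proposition 3.1(e)] amounts to saying that the two sets are empty together. In the same way, (c) contains [9, Proposition 4.1(c)], and (b) contains [9, Proposition 3.1(d)] for u.s.c. functions.

When $f$ is quasiconvex, the convex hull in (a) and (b) is superfluous. The path components of the primal and dual level sets then appear and merge at the same levels, and so do the homology classes of every degree.

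## 4. Deformation of a pair of gauges

Let $X=Y=\mathbb R^n$, let $\Theta$ be an open subset of $\mathbb R^2$, and let $E:=X_0\times\Theta$. For each $\theta\in\Theta$ we are given the gauges $p,q$ of two bodies, jointly continuous in $(x,\theta)$. We set

$$A:=\tfrac12p^2,\qquad B:=\tfrac12q^2,\qquad D:=A-B .$$

The parameter $\theta$ is omitted from the notation. All maps from $E$ to $E$ leave it unchanged, and continuity always includes continuity in $\theta$. "Homogeneous" means positively homogeneous in $x$, of degree one unless stated otherwise.

For $t>0$ let $A_t(z):=\min_x\{A(x)+|z-x|^2/2t\}$ be the Moreau envelope, and let $a_t:=\nabla A_t$. We use its standard properties [2, 8]. The function $(t,z)\mapsto A_t(z)$ is of class $C^1$, one has $\partial_tA_t=-\frac12|a_t|^2$, the map $a_t$ is $t^{-1}$-Lipschitz, and

$$y=a_t(z)\iff y\in\partial A(z-ty). \tag{4.1}$$

The minimizer $z-ta_t(z)$ is unique and has norm at most $|z|$. Hence $a_t$ is homogeneous and continuous in $(t,z,\theta)$.

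The number $\ell:=2\max_{|x|=1}\max\{A(x),B(x)\}$ is continuous in $\theta$, and the elements of $\partial A(z)$ have norm at most $\ell|z|$. It follows that

$$|a_t(z)|\le\ell|z|,\qquad 0\le A(z)-A_t(z)\le\tfrac12t\ell^2|z|^2 .$$

Passing to the limit in the subgradient inequality, we also obtain:

(∗) If $(x_k,\theta_k)\to(x,\theta)$, and if either $y_k\in\partial A(x_k)$, or $y_k=a_{t_k}(x_k)$ with $t_k\to0$, then $(y_k)$ is bounded and its cluster points lie in $\partial A(x)$.

Define $B_t$ and $b_t$ in the same way. Put $D_t:=A_t-B_t$, $D_0:=D$ and

$$N:=\{(x,\theta)\in E:\ \partial A(x)\cap\partial B(x)\ne\emptyset\},\qquad N_1:=\{(z,\theta)\in E:\ a_1(z)=b_1(z)\}.$$

Both sets are closed in $E$ and invariant under dilations. By (4.1), $N_1$ consists of the points $x+y$ with $x\ne0$ and $y\in\partial A(x)\cap\partial B(x)$.

The difference of two solutions of a Hamilton–Jacobi equation satisfies a transport equation, a fact familiar from uniqueness proofs [6, Section 3.3]. We follow the characteristics of that equation down to $t=0$.

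**LEMMA 4.1.** *Let $v_t:=\frac12(a_t+b_t)$, and let $t\mapsto\zeta_tz$ be the solution of $\zeta'=v_t(\zeta)$ which equals $z$ at $t=1$.*

*(a) This defines homogeneous maps $\zeta_t:E\to E$ for $0\le t\le1$, continuous in $(t,z,\theta)$. They are homeomorphisms for $t>0$, and $D_t\circ\zeta_t=D_1$ for all $t\in[0,1]$.*

*(b) One has $\zeta_0z\in N$ if and only if $z\in N_1$, and then $\zeta_0z=z-a_1(z)$.*

*Proof.* (a) On each interval $[t_0,1]$ with $t_0>0$, the field is continuous, homogeneous and uniformly Lipschitz in $z$. Since $|v_t(z)|\le\ell|z|$,

$$e^{-\ell}|z|\le|\zeta_tz|\le e^\ell|z|,\qquad |\zeta_tz-\zeta_{t'}z|\le\ell e^\ell|t-t'|\,|z| . \tag{4.2}$$

Thus $\zeta_t$ converges locally uniformly on $E$ as $t\to0$, which defines $\zeta_0$. Along a trajectory, the derivative of $D_t(\zeta_tz)$ is

$$-\tfrac12(|a_t|^2-|b_t|^2)+\langle a_t-b_t,v_t\rangle=0 .$$

The identity at $t=0$ follows by continuity.

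(b) If $z=x+y$ with $y\in\partial A(x)\cap\partial B(x)$, then (4.1) gives $v_t(x+ty)=y$. Hence $\zeta_tz=x+ty$ and $\zeta_0z=x\in N$.

Conversely, suppose that $x:=\zeta_0z\in N$, and take any $y\in\partial A(x)\cap\partial B(x)$. Put

$$w(t):=(\zeta_tz-x)/t,\qquad a:=a_t(\zeta_tz),\qquad b:=b_t(\zeta_tz).$$

Then $w$ is bounded by (4.2), and $tw'=\frac12(a+b)-w$. Since $a\in\partial A(x+t(w-a))$, the monotonicity of $\partial A$ gives $\langle a-y,w-a\rangle\ge0$. Therefore $\langle w-a,w-y\rangle\ge|w-a|^2$. The same holds for $b$, so

$$t\,\frac{d}{dt}|w-y|^2\le-|w-a|^2-|w-b|^2. \tag{4.3}$$

As $w$ is bounded, $(|w-a|^2+|w-b|^2)/t$ is integrable on $(0,1]$. So there is a sequence $t_k\to0$ along which $w$, $a$ and $b$ have a common limit $\bar y$. By (∗), $\bar y\in\partial A(x)\cap\partial B(x)$, and we may use (4.3) with $y=\bar y$. The function $|w-\bar y|$ is then nonincreasing in $t$ and tends to $0$ along $(t_k)$, so it vanishes identically. Thus $z=x+\bar y\in N_1$. □

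The map $\zeta_0$ may fail to be injective outside $N_1$. To repair this, we stop each such trajectory shortly before $t=0$. We then correct the resulting error in the value of $D$ by moving along a pseudo-gradient field, of the kind used in nonsmooth critical point theory [4].

**PROPOSITION 4.2.** *There is a continuous homogeneous map $\Lambda:E\to E$ such that $D\circ\Lambda=D_1$, $\Lambda z=z-a_1(z)$ on $N_1$, and $\Lambda$ maps $E\setminus N_1$ bijectively onto $E\setminus N$.*

*Proof.* Let $U:=E\setminus N$ and $U_1:=\{(x,\theta)\in U:|x|=1\}$. Let $d(x,\theta)$ be the minimum of $1$ and the distance from $(x/|x|,\theta)$ to $N$. This function is continuous on $E$ and vanishes exactly on $N$.

*Step 1: a flow which increases $D$.* At a point of $U_1$, the compact convex sets $\partial A(x)$ and $\partial B(x)$ are disjoint. So there is a vector $u$ with $|u|<d$ and $\langle a-b,u\rangle>0$ for all $a\in\partial A(x)$, $b\in\partial B(x)$. By (∗), the same $u$ works in a neighborhood of the point. A smooth partition of unity on $U_1$, followed by homogeneous extension, gives a smooth homogeneous $V:U\to\mathbb R^n$ with

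$$|V(x)|\le d(x)|x|,\qquad \langle a-b,V(x)\rangle>0\quad\forall a\in\partial A(x),\ b\in\partial B(x). \tag{4.4}$$

Let $T_\sigma$ be the flow of $V$, with $\theta$ fixed. Along a trajectory, $|x|$ changes at a rate at most $|x|$, and $x/|x|$ moves with speed at most $d$. Hence $|x|$ and $d$ change by a factor at most $e^{|\sigma|}$ in time $\sigma$. So the flow is complete on $U$, it is homogeneous, and

$$|T_\sigma x-x|\le e^2d(x)|x|\qquad(|\sigma|\le1). \tag{4.5}$$

The right derivative of $D$ along a trajectory is $\max_{a\in\partial A}\langle a,V\rangle-\max_{b\in\partial B}\langle b,V\rangle$, which is positive by (4.4). Thus $D$ is strictly increasing along trajectories.

*Step 2: a variable regularization parameter.* We construct a smooth positive function $\varepsilon$ on $U$, homogeneous of degree $0$, such that $\widetilde D(x):=D_{\varepsilon(x)}(x)$ satisfies

$$\varepsilon<d,\qquad \ell|x|\,|\nabla\varepsilon(x)|<\tfrac12,\qquad \langle\nabla\widetilde D,V\rangle>0,\qquad D(T_{-1}x)<\widetilde D(x)<D(T_1x). \tag{4.6}$$

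Gradients are taken in $x$. By homogeneity, it suffices to obtain (4.6) on $U_1$.

Each point of $U_1$ has a neighborhood $W$ in $U_1$ and a number $\delta>0$ such that, on $W$, for $0<t<\delta$ and $|\xi|<\delta$,

$$t<d,\qquad \ell|\xi|<\tfrac12,\qquad \langle\nabla D_t+(\partial_tD_t)\,\xi,\,V\rangle>0,\qquad D(T_{-1}x)<D_t(x)<D(T_1x).$$

The third inequality follows from (∗), (4.4) and the local boundedness of $\partial_tD_t$. The fourth follows from Step 1 and the locally uniform convergence of $D_t$ to $D$.

Take a smooth, locally finite partition of unity $(\rho_i)_{i\ge1}$ on $U_1$ such that each $\rho_i$ has compact support in one of these sets $W$. Let $\delta_i$ be the corresponding number. Extend $\rho_i$ homogeneously with degree $0$, and choose $c_i>0$ with $c_i(\rho_i+|\nabla\rho_i|)\le2^{-i}\delta_i$ on $U_1$. Set $\varepsilon:=\sum_ic_i\rho_i$. At any point of $U_1$, the number $\varepsilon+|\nabla\varepsilon|$ is smaller than the largest $\delta_i$ for which the point lies in $\operatorname{supp}\rho_i$. Taking $t=\varepsilon$ and $\xi=\nabla\varepsilon$ above gives (4.6).

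On $N$ we put $\varepsilon:=0$ and $\widetilde D:=D$. Since $\varepsilon<d$ on $U$, the function $\varepsilon$ is continuous on $E$.

*Step 3: stopping the trajectories.* Let $z\in E$. The continuous function $t\mapsto\varepsilon(\zeta_tz)$ has a derivative bounded by $\frac12$ wherever it is positive and $t>0$. So it is $\frac12$-Lipschitz on $[0,1]$. Therefore $t-\varepsilon(\zeta_tz)$ is strictly increasing in $t$. It is nonpositive at $0$ and positive at $1$, so it has a unique zero $\tau(z)$, which is continuous and homogeneous of degree $0$. By Lemma 4.1(b), $\tau(z)=0$ if and only if $z\in N_1$.

Set $\Lambda_1z:=\zeta_{\tau(z)}z$. This map is continuous and homogeneous. It satisfies $\widetilde D\circ\Lambda_1=D_1$, and $\Lambda_1z=z-a_1(z)\in N$ on $N_1$. If $z\notin N_1$, then $\varepsilon(\Lambda_1z)=\tau(z)>0$, so $\Lambda_1z\in U$. For $x\in U$, the equation $\Lambda_1z=x$ is equivalent to $\zeta_{\varepsilon(x)}z=x$, which has exactly one solution because $\varepsilon(x)>0$. Thus $\Lambda_1$ maps $E\setminus N_1$ bijectively onto $U$.

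*Step 4: correcting the values.* For $x\in U$, Step 1 and (4.6) give a unique $\sigma(x)\in(-1,1)$ with $D(T_{\sigma(x)}x)=\widetilde D(x)$. It is continuous and homogeneous of degree $0$. Let $\Lambda_2x:=T_{\sigma(x)}x$ on $U$ and $\Lambda_2x:=x$ on $N$. By (4.5), $\Lambda_2$ is continuous on $E$. It is homogeneous, and $D\circ\Lambda_2=\widetilde D$.

Two points of $U$ with the same image lie on one trajectory of $V$ and give the same value to $\widetilde D$. They coincide, since $\widetilde D$ is strictly increasing along trajectories.

Now let $u\in U$. Applying (4.6) at $T_{-1}u$ and at $T_1u$ gives $\widetilde D(T_{-1}u)<D(u)<\widetilde D(T_1u)$. So some $x$ on the trajectory of $u$ satisfies $\widetilde D(x)=D(u)$. The points $\Lambda_2x$ and $u$ lie on one trajectory and give the same value to $D$, whence $\Lambda_2x=u$.

Thus $\Lambda_2$ is a bijection of $U$, and $\Lambda:=\Lambda_2\circ\Lambda_1$ has the required properties. □

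## 5. A change of variables for both programs

**THEOREM 5.1.** *Let $f$ and $g$ be strictly radiant functions on $\mathbb R^n$.*

*(a) There is a homeomorphism $\Phi:X_0\setminus S\to Y_0\setminus S'$ which satisfies (1.1) and is such that the union of its graph with $\Gamma$ is closed in $X_0\times Y_0$.*

*(b) This map extends to a homeomorphism $X_0\to Y_0$ which satisfies (1.1) and whose graph contains $\Gamma$ if and only if $\Gamma$ is one-to-one.*

*(c) For every $\Omega\subset\mathbb R^2$, the sets*
$$\{x\in X_0:(f(x),g(x))\in\Omega\}\qquad\text{and}\qquad\{y\in Y_0:(-f^\wedge(y),-g^\wedge(y))\in\Omega\}$$
*have isomorphic Čech cohomology. In particular, they are empty together.*

*Proof.* Let $\Theta:=I_f\times I_g$. For $\theta=(r,s)$, let $q_s$ and $k_s$ be the gauge and the support function of $[g\le s]$. Put $A:=\frac12p_r^2$ and $B:=\frac12q_s^2$. Their Fenchel conjugates are $A^*=\frac12h_r^2$ and $B^*=\frac12k_s^2$. By Lemma 2.1, Proposition 4.2 applies to $(A,B)$ and to $(A^*,B^*)$. Let $\Lambda$ and $\Lambda'$ be the resulting maps.

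Moreau's decomposition [8] states that

$$A_1+(A^*)_1=\tfrac12|\cdot|^2=B_1+(B^*)_1 .$$

Hence $(A^*)_1-(B^*)_1=-D_1$, the set $N_1$ is the same for the two pairs, and $\Lambda'z=a_1(z)$ on $N_1$. On

$$Z:=\{(z,\theta)\in E:\ |z|=1,\ D_1(z)=0\}$$

we define continuous maps into $X_0$ and $Y_0$ by

$$\alpha(z,\theta):=\frac{\Lambda z}{p_r(\Lambda z)},\qquad\qquad \beta(z,\theta):=\frac{\Lambda'z}{h_r(\Lambda'z)} .$$

On $Z$ we have $p_r(\Lambda z)=q_s(\Lambda z)$ and $h_r(\Lambda'z)=k_s(\Lambda'z)$. So Lemma 2.1 yields

$$(f,g)\circ\alpha=\theta=(-f^\wedge,-g^\wedge)\circ\beta. \tag{5.1}$$

Since $Z$ is closed in the product of the unit sphere with $\Theta$, relation (5.1) shows that $\alpha$ and $\beta$ are proper. Hence they are closed maps.

We now determine their fibers. Let $x\in X_0$ and $\theta:=(f(x),g(x))$, so that $p_r(x)=q_s(x)=1$. Then

$$\partial A(x)=\{y:\ \langle x,y\rangle=1=h_r(y)\},$$

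and similarly for $B$. Therefore $\partial A(x)\cap\partial B(x)=\Gamma(x)$. By (5.1) and homogeneity, $\alpha^{-1}(x)$ consists of the points $(z/|z|,\theta)$ with $\Lambda z=x$; note that any such $z$ satisfies $D_1(z)=D(x)=0$. Proposition 4.2 leaves two cases.

- If $x\notin S$, there is exactly one such $z$, and it is not in $N_1$.
- If $x\in S$, these $z$ are the points $x+y$ with $y\in\Gamma(x)$. They belong to $N_1$, and $\Lambda'(x+y)=y$, so that $\beta$ takes the value $y$ at the corresponding point of $Z$. In particular, $\beta$ maps $\alpha^{-1}(x)$ homeomorphically onto $\Gamma(x)$.

The same reasoning applies to $\beta$. Thus $(\alpha,\beta)$ maps $Z\cap N_1$ onto $\Gamma$, and

$$Z\setminus N_1=\alpha^{-1}(X_0\setminus S)=\beta^{-1}(Y_0\setminus S').$$

(a) The restrictions of $\alpha$ and $\beta$ to $Z\setminus N_1$ are continuous closed bijections onto $X_0\setminus S$ and $Y_0\setminus S'$. So $\Phi:=\beta\circ\alpha^{-1}$ is a homeomorphism, and (1.1) follows from (5.1). The union of its graph with $\Gamma$ is the image of the proper map $(\alpha,\beta)$, so it is closed.

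(b) If $\Gamma$ is one-to-one, then $\alpha$ and $\beta$ are continuous closed bijections on all of $Z$, and $\beta\circ\alpha^{-1}$ is the required extension. Conversely, a subset of the graph of a bijection is one-to-one.

(c) We use the Vietoris–Begle theorem [12, Theorem 6.9.15]: a closed continuous surjection between paracompact Hausdorff spaces, whose fibers have trivial reduced Čech cohomology, induces isomorphisms in Čech cohomology. By (5.1), the preimages of the two sets under $\alpha$ and $\beta$ both equal $\{(z,\theta)\in Z:\theta\in\Omega\}$. The restrictions of $\alpha$ and $\beta$ to this set are closed surjections, and their fibers are homeomorphic to nonempty compact convex sets. □

By (c), for an arbitrary function $\varphi:\mathbb R^2\to\overline{\mathbb R}$, the problems of minimizing $\varphi(f,g)$ on $X_0$ and $\varphi(-f^\wedge,-g^\wedge)$ on $Y_0$ have the same value. Their solution sets have the same Čech cohomology. No monotonicity of $\varphi$ is required. For the two anticonvex programs, (b) takes the following form.

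**COROLLARY 5.2.** *Let $f$ be strictly radiant, let $g$ be the gauge of a body $G$, and suppose that $\Gamma$ is one-to-one. Then one homeomorphism $\Phi:X_0\to Y_0$, with $f^\wedge\circ\Phi=-f$, maps*

$$X\setminus C\ \text{ onto }\ C^\wedge\setminus\{0\}\qquad\text{and}\qquad F\setminus\{0\}\ \text{ onto }\ Y\setminus F^\wedge$$

*whenever $C$ and $F$ are of the form $\lambda G$ or $\operatorname{int}\lambda G$ with $\lambda>0$. It induces bijections between the global solutions, and between the local solutions, of $(\mathcal R)$ and $(\mathcal R^\wedge)$. The same holds for $(\mathcal M)$ and $(\mathcal M^\wedge)$.*

*Proof.* Since $g^\wedge=-1/h_G$, relation (1.1) gives $h_G\circ\Phi=1/g$. Moreover $(\lambda G)^\wedge=[h_G<1/\lambda]$ and $(\operatorname{int}\lambda G)^\wedge=[h_G\le1/\lambda]$. The origin is not a local solution of $(\mathcal M)$ or of $(\mathcal R^\wedge)$, so its removal is harmless. □

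We can also identify the objectives for which a change of variables exists whatever the constraint. No compatibility with $\Gamma$ is imposed here.

**COROLLARY 5.3.** *For a strictly radiant function $f$ on $\mathbb R^n$, the following assertions are equivalent:*

*(a) the bodies $[f\le r]$, $r\in I_f$, are smooth and strictly convex;*

*(b) for every strictly radiant $g$, some homeomorphism $X_0\to Y_0$ satisfies (1.1);*

*(c) for every gauge $g$ of a body, some bijection $X_0\to Y_0$ satisfies (1.1).*

*Proof.* Under (a) the relation $\Gamma$ is one-to-one for every $g$, so (b) follows from Theorem 5.1. Clearly (b) implies (c).

Assume (c), and let $K:=[f\le r]$. By Lemma 2.1, the sets $\partial K\cap\partial G$ and $\partial K^o\cap\partial G^o$ have the same cardinality for every body $G$.

Given $y\in\partial K^o$, take $G:=\{x\in2K:\langle x,y\rangle\le1\}$. Then $\partial K\cap\partial G$ is the face $\{x\in K:\langle x,y\rangle=1\}$. On the other hand, $G^o=\operatorname{co}(\frac12K^o\cup\{y\})$ meets $\partial K^o$ only at $y$. So every such face is a point, and $K$ is strictly convex. Exchanging the roles of the bodies and their polars shows that $K^o$ is strictly convex, that is, $K$ is smooth. □

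When one gauge is regular enough, the correction made in Proposition 4.2 is unnecessary, and so is finite dimension.

**PROPOSITION 5.4.** *Let $X=Y$ be a Hilbert space, and let $f,g$ be the gauges of bounded closed convex neighborhoods $K,G$ of $0$. Suppose that $f^2$ and $h_K^2$ have Lipschitz gradients, as is the case when $f$ is the norm. Then some homeomorphism $X_0\to Y_0$ satisfies (1.1).*

*Proof.* Let $\Theta:=(0,\infty)^2$, $A:=f^2/2r^2$ and $B:=g^2/2s^2$. Lemma 4.1(a) and (4.2) hold with the same proof, with a supremum in the definition of $\ell$. The continuity of $a_t$ and $b_t$ in $\theta$ now comes from the identity $(cA)_t=cA_{ct}$.

Let $\kappa$ be a Lipschitz constant of $\nabla A$, chosen locally bounded in $\theta$. The map $a_t$ is $\nabla A$ composed with the nonexpansive proximal map, so it is $\kappa$-Lipschitz. Hence $v_t$ is $\frac12(\kappa+t^{-1})$-Lipschitz, and Gronwall's lemma gives

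$$|z-z'|\le e^{\kappa/2}t^{-1/2}|\zeta_tz-\zeta_tz'|\qquad(0<t\le1).$$

Combining this with (4.2), we get, for $0<t'<t$ and $c:=\ell e^{2\ell+\kappa/2}$,

$$|\zeta_t^{-1}x-\zeta_{t'}^{-1}x|\le c\sqrt t\,|x|,\qquad |\zeta_t^{-1}\zeta_0z-z|\le c\sqrt t\,|z|,\qquad |\zeta_0\zeta_t^{-1}x-x|\le ct|x| .$$

So $\zeta_t^{-1}$ converges locally uniformly on $E$, as $t\to0$, to a continuous inverse of $\zeta_0$. The same argument applies to $(A^*,B^*)$, since $A^*=r^2h_K^2/2$.

Use these two homeomorphisms as $\Lambda$ and $\Lambda'$ in the definitions of $\alpha$ and $\beta$. As $f^\wedge=-1/h_K$ and $g^\wedge=-1/h_G$, relation (5.1) still holds. The map $\alpha$ has the continuous inverse $x\mapsto(z/|z|,\theta)$, where $\theta=(f(x),g(x))$ and $z=\Lambda^{-1}x$. The same is true of $\beta$, with the obvious changes. Take $\Phi:=\beta\circ\alpha^{-1}$. □

## 6. Comparisons and applications

**EXAMPLE 6.1.** Let $f$ be a positive definite quadratic form on $\mathbb R^n$ and let $F$ be any body, for instance a polytope as in [9, Example 6.1]. Then $\Gamma$ is one-to-one. Maximizing $f$ on $F\setminus\{0\}$ and minimizing $f^\wedge$ outside $F^\wedge$ are therefore the same problem up to a homeomorphism, although the faces of $F$ and $F^o$ have different dimensions. In a Hilbert space, Proposition 5.4 gives the same conclusion for the inscribed ball problem of [9, Example 6.4] and its dual, provided $C$ is bounded.

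**EXAMPLE 6.2.** Let $f,g$ be the gauges of bodies $K,G$ in $\mathbb R^n$, with $\Gamma$ one-to-one. Then (1.1) gives

$$\frac{h_G(\Phi(x))}{h_K(\Phi(x))}=\frac{f(x)}{g(x)}\qquad(x\ne0).$$

These are the two ratios compared in [16, Theorem 4]. The assumption made there for the homotopy equivalence of sublevel sets is that $g$ and $h_K$ are $C^1$-smooth. It means that $G$ is smooth and $K$ is strictly convex, so it implies that $\Gamma$ is one-to-one. Thus in finite dimensions these equivalences can be replaced by the restrictions of a single homeomorphism.

**EXAMPLE 6.3.** Neither smoothness nor strict convexity is necessary for a given pair. Let $K$ and $G$ be polytopes with $0$ in their interiors. After almost any rotation of $G$, the direction spaces $M,M'$ of a face of $K$ and a face of $G$ always satisfy

$$\dim(M+M')=\min\{n,\dim M+\dim M'\},$$

and the same holds for $K^o$ and $G^o$. For the two gauges, $\Gamma^{-1}(y)$ is contained in the intersection of dilates of two faces whose direction spaces are orthogonal to $y$. Then $M+M'\ne\mathbb R^n$, so $M\cap M'=\{0\}$, and $\Gamma^{-1}(y)$ has at most one point. The same argument applies to $\Gamma(x)$. Hence Corollary 5.2 applies.

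**EXAMPLE 6.4.** Theorem 5.1 does not extend to three functions. On $\mathbb R^2$ let $f_i(x):=\langle Q_ix,x\rangle$, with

$$Q_1:=I,\qquad Q_2:=\operatorname{diag}(\tfrac12,\tfrac32),\qquad Q_3:=\operatorname{diag}(\tfrac32,\tfrac12).$$

All three functions equal $1$ at $(1,1)/\sqrt2$. We have $f_i^\wedge(y)=-1/\langle Q_i^{-1}y,y\rangle$ and $Q_2^{-1}+Q_3^{-1}=\frac83I$. So there is no $y$ at which all three conjugates equal $-1$.

**EXAMPLE 6.5.** Upper semicontinuity cannot be dropped from Theorem 3.2(b), although it is not needed for the equality of values. In $\mathbb R^2$ let

$$C:=\{x:|x|<1\}\cup\{x:|x_1|<1,\ x_2\le0\},\qquad J:=\{(\cos t,\sin t):0<t<\pi/2\}.$$

The set $C$ is open and convex, and $C^\wedge=\{y:|y|\le1,\ y_2\ge0\}$. Let $f$ equal $0$ on the convex set $C\cup J\cup\{(1,-1)\}$ and $+\infty$ elsewhere. Then $[f<1]\setminus C=J\cup\{(1,-1)\}$ is disconnected, whereas

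$$\{y\in C^\wedge:f^\wedge(y)>-1\}=J\cup\{(1,0)\}$$

is connected.
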